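\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\BB}{\mathbb B}
\newcommand{\GG}{\mathbb G_n}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}[1]{\medskip\noindent\textit{#1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}
\title{Quantile regression in transformation models:\\ confidence bands for subgroups of every size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}Abstract\end{center}

We construct confidence bands for the quantiles of a censored failure time within subgroups, under a semiparametric transformation model. Coverage is asymptotically exact, simultaneously over all quantile levels and all sets of an arbitrary Vapnik--Chervonenkis class, however small. For small heterogeneous groups and for low levels, the widths match local minimax lower bounds, constants included.

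\medskip
\textit{Key words: transformation models, censored data, subgroups, multiscale confidence bands.}

\section{Introduction}

In a transformation model, a failure time $T$ is related to a covariate $Z$ by
\begin{equation}\label{model}
P(T\le t\mid Z=z)=F(\Gamma_0(t),\theta_0|z),
\end{equation}
where $F$ is a known family of distribution functions, $\theta_0$ is a Euclidean parameter and $\Gamma_0$ is an unknown monotone function. A fitted model is often summarized by its quantiles within groups of subjects. For a set $D$ with $\pi(D)=P(Z\in D)>0$, put
\[
F_D(t)=P(T\le t\mid Z\in D),\qquad Q_D(p)=\inf\{t:F_D(t)\ge p\}.
\]

Dabrowska (2005) estimated $F_D$ by averaging the fitted distributions over the subjects in $D$. She proved weak convergence of the estimate and of its quantile process, and obtained simultaneous bands by Gaussian multipliers, extending work of Burr and Doss (1993) and Lin, Fleming and Wei (1994) on the Cox model. Her bands require $D$ to belong to a fixed finite partition, $p$ to stay away from zero, and $\Gamma_0$ to have a positive continuous density. She noted that groups are usually formed from the data, for example from a fitted risk score, and left this case aside.

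Later work relaxes these requirements in part. Chernozhukov, Fern\'andez-Val and Melly (2013) gave a general limit theory for averaged conditional distributions. Chernozhukov et al.\ (2020) showed that inverting a band for a distribution function avoids assumptions on densities. Cherian and Cand\`es (2024) gave bootstrap bounds for subgroup means over Vapnik--Chervonenkis (VC) classes. However, a central limit theorem for the set-indexed process yields half-widths of order $1/(\pi(D)\sqrt n)$ at best as $\pi(D)\to0$. It is uninformative for groups of fewer than $\sqrt n$ subjects.

Small sets are the subject of multiscale inference. D\"umbgen and Spokoiny (2001) introduced additive scale corrections, and D\"umbgen and Wellner (2023) used such corrections in the tails of a distribution function. K\"onig, Munk and Werner (2020) treated VC classes in exponential families with a known baseline, for regions containing many more than $\log^{12}n$ points. K\"ohne and Mies (2025) developed the theory for non-Gaussian errors. In this literature the correction is specified in advance, and sharp constants are obtained for particular shapes, such as intervals and cubes. For general classes, ratio inequalities (Gin\'e and Koltchinskii, 2006) and estimated local complexities (Bartlett, Bousquet and Mendelson, 2005) give bounds up to constant factors.

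In this paper we keep Dabrowska's estimator and her assumptions on the model, and remove all three requirements. Proposition 1 gives a band with asymptotically exact coverage for all $p$ and all $D$ in any VC class. Groups may therefore overlap, be arbitrarily small, and be selected after seeing the data. By Proposition 2, the half-width relative to the level $p$ is at most of order
\[
\sqrt{\frac{\log(e/\pi(D))}{n\pi(D)}}+\sqrt{\frac{\log\log(e^e/p)}{np}} .
\]
The band is thus informative for groups of slightly more than $\log n$ subjects at levels slightly above $(\log\log n)/n$, although such a group may contain no failure anywhere near that level. Proposition 3 gives lower bounds matching the leading constants of both terms. For the first term the constant depends on the class and on the law of $Z$, and the band estimates it from the data.

The additive form of the correction, the localization by variance and the inversion of the band come from the papers just cited. The additional steps are a data-driven local bound with leading constant one, a matching lower bound for general VC classes, and their combination with the error in the fitted model. We retain Dabrowska's finite time horizon $\tau$ and, as in her paper, coverage is asserted for each fixed distribution. Section 2 states the results, Section 3 gives examples, and the proofs are in Section 4.

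\section{Estimation}

The data are $n$ independent copies of $(X,\delta,Z)$, where $X=T\wedge\tilde T$, $\delta=1(T\le\tilde T)$, and the censoring time $\tilde T$ is independent of $T$ given $Z$. Let $\mu$ be the law of $Z$ and $\lambda(x,\theta|z)$ the hazard rate of $F(x,\theta|z)$. Primes and dots denote derivatives in $x$ and $\theta$.

\head{Condition 1}
\begin{itemize}
\item[(i)] $\Gamma_0$ is continuous and nondecreasing, $0=\Gamma_0(0)<\Gamma_0(\tau)<\infty$, and $P(X\ge\tau)>0$.
\item[(ii)] On $[0,\Gamma_0(\tau)+1]\times\Theta_0$, where $\Theta_0$ is a closed ball about $\theta_0$, the function $\log\lambda$ is twice continuously differentiable. It and its derivatives are bounded uniformly in $z$.
\item[(iii)] $\D$ is a VC class of subsets of the covariate space containing a set of positive probability. It is suitably measurable (image admissible Suslin).
\end{itemize}

Parts (i) and (ii) follow from Condition 1 of Dabrowska (2005), after the change of scale allowed there if necessary. Every finite partition satisfies (iii).

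Let $N_i(t)=1(X_i\le t,\delta_i=1)$, $N_.=n^{-1}\sum N_i$ and $S(x,\theta,t)=n^{-1}\sum1(X_i\ge t)\lambda(x,\theta|Z_i)$. Given an estimate $\hat\theta$, the estimate of Bagdonavi\v cius and Nikulin (1999) and an associated variance function are
\[
\hat\Gamma(t)=\int_0^t\frac{dN_.}{\hat S},\qquad \hat C(t)=\int_0^t\frac{dN_.}{\hat S^2},\qquad \hat S(t)=S(\hat\Gamma(t-),\hat\theta,t).
\]
Put $S_0(t)=S(\Gamma_0(t),\theta_0,t)$, $\bar S=ES_0$ and $C(t)=\int_0^t d\Gamma_0/\bar S$. Let $V_i,V_i'$ be independent standard normal variables, independent of the data, and let $M^\#(t)=n^{-1/2}\sum V_i'\int_0^t dN_i/\hat S$. We use the following properties of $\hat R=\sqrt n(\hat\theta-\theta_0)$ and $\hat G=\sqrt n(\hat\Gamma-\Gamma_0)$.

\head{Condition 2}
\begin{itemize}
\item[(i)] Up to $o_P(1)$ terms, $\hat R$ and $\hat G(t)$ are normalized sums of iid square integrable variables with mean zero given $Z_i$. The pair converges weakly, in the supremum norm on $[0,\tau]$, to a Gaussian pair $(R,G)$ with $G$ continuous. The vector $(R,G(t))$ is nonsingular when $\Gamma_0(t)>0$.
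\item[(ii)] A pair $(R^\#,G^\#)$ can be simulated which, given the data, is centred Gaussian and independent of the $V_i$. Conditionally it converges weakly to $(R,G)$, in probability.
\item[(iii)] $|G^\#(t)-M^\#(t)|\le O_P(1)\hat\Gamma(t)$ uniformly in $t\le\tau$.
\end{itemize}

Dabrowska's estimator has these properties under the hypotheses of her Proposition 1. The expansions and limits are in Dabrowska (2005, Proposition 1, Lemma 1 and the proof of Proposition 2); see also Dabrowska (2006). With her $W_0$, $\dot\Gamma$, $\rho_\varphi$, $\Sigma$ and $\Sigma_1$,
\[
G=W_0+\dot\Gamma^TR,\qquad R=\Sigma^{-1}\Big(\Sigma_1^{1/2}V''-\int_0^\tau W_0\,\rho_\varphi\,dEN_.\Big),
\]
where $V''$ is standard normal and independent of $W_0$. The simulated pair is the sample version of these formulas. Nonsingularity holds because $\Sigma_1$ is nonsingular and $\var\,W_0(t)>0$. Part (iii) holds because the Volterra equations for $W_0^\#$ and for the estimate of $\dot\Gamma$ express $W_0^\#-M^\#$ and that estimate as integrals of uniformly $O_P(1)$ functions against $d\hat\Gamma$.

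Let $\mu_n$ be the empirical law of the $Z_i$ and $\hat\pi(D)=\mu_n(D)$. Write $\mu_D$ and $\hat\mu_D$ for $\mu$ and $\mu_n$ conditioned on $D$, taken as zero if $D$ has no mass. The norms of $L_2(\mu)$ and $L_2(\mu_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. The estimate of $F_D$ and its derivatives with respect to the parameters are
\[
(\hat F_D(t),\hat\psi_1,\hat\psi_2)=\hat\mu_D\big[(F,F',\dot F)(\hat\Gamma(t),\hat\theta|\cdot)\big].
\]
The population versions of $\hat\psi_1,\hat\psi_2$ are $\psi_1,\psi_2$. We often omit the arguments $(t,D)$.

The error of $\hat F_D$ has two sources: the sampling of covariates within $D$, and the fitting of the model. To describe the first, put $h(x,\theta|z)=F(x,\theta|z)/x=\int_0^1F'(vx,\theta|z)dv$. By Condition 1, $h$ and $F'$ are Lipschitz in $(x,\theta)$ and lie in $[1/K_0,K_0]$ for some $K_0\ge1$. Let $h_t=h(\Gamma_0(t),\theta_0|\cdot)$, $\hat h_t=h(\hat\Gamma(t),\hat\theta|\cdot)$ and
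\[
g_{t,D}=1_D(h_t-\mu_Dh_t),\qquad \hat g_{t,D}=1_D(\hat h_t-\hat\mu_D\hat h_t),\qquad s(t,D)=\|g_{t,D}\|.
\]
If $\sigma^2(t,D)$ is the variance of $F(\Gamma_0(t),\theta_0|Z)$ given $Z\in D$, then $\Gamma_0s=\sigma\sqrt\pi$. Let $\BB$ be the isonormal Gaussian process on $L_2(\mu)$, and $\BB^\#g=n^{-1/2}\sum V_ig(Z_i)$. For $u>0$ define
\begin{equation}\label{omega}
\omega(u)=E\sup_{t\le\tau,\,D\in\D}\frac{|\BB g_{t,D}|}{s(t,D)\vee u},\qquad
\hat\omega(u)=E^\#\sup_{t\le\tau,\,D\in\D}\frac{|\BB^\#\hat g_{t,D}|}{\|\hat g_{t,D}\|_n\vee u},
\end{equation}
where $E^\#$ is expectation given the data. Note that $\omega(u)$ is nonincreasing and $u\omega(u)$ is nondecreasing.

Choose any sequence $A_n\to\infty$ with $A_n\le\log n$, and set
\begin{gather*}
r_n=A_n\sqrt{(\log n)/n},\qquad \rho_n=A_n\sqrt{(\log\log n)/n},\\
L(u)=1+\log^+(1/u),\qquad \ell(u)=1+\log L(u),\qquad e_n(y)=y^{1/4}+A_n^{-1/5}y^{1/2}.
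\end{gather*}
Let $\hat s=\|\hat g_{t,D}\|_n\vee r_n$, $\hat q=\hat C(t)^{1/2}\vee\rho_n$ and $\hat\ell=\ell(\hat q\hat\pi)$. Each source of error receives its own scale $\hat d_j$ and its own correction $\hat k_j$:
\begin{align*}
\hat d_1&=\hat\Gamma\hat s/\hat\pi,& \hat k_1&=\hat\omega(\hat s)+e_n(L(\hat s)),\\
\hat d_2&=\hat\psi_1\hat q,& \hat k_2&=(2\hat\ell)^{1/2}+e_n(\hat\ell).
\end{align*}
For a function $w(t,D)$ put
\begin{equation}\label{U}
U[w]=\sup\Big\{\frac{|w|-\hat k_1\hat d_1-\hat k_2\hat d_2}{\hat d_1+\hat d_2}:\ t\le\tau,\ D\in\D,\ \hat\pi(D)>0\Big\}.
\end{equation}
Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $U[W^\#]$, where $0<\alpha<1$ and
\[
W^\#=\hat\Gamma\,\BB^\#\hat g_{t,D}/\hat\pi+\hat\psi_1G^\#+\hat\psi_2^TR^\#.
\]
Both $\hat\omega$ and $\hat c$ involve only finitely many distinct pairs $(t,D)$, and can be simulated without refitting the model. We treat them as computed exactly. The half-width of the band is
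\begin{equation}\label{Delta}
\Delta(t,D)=n^{-1/2}\big[(\hat k_1+\hat c)\hat d_1+(\hat k_2+\hat c)\hat d_2\big].
\end{equation}
It is nonnegative because $U[W^\#]\ge U[0]$. Let $F_D^\pm=\hat F_D\pm\Delta$, with $F_D^-=0$ and $F_D^+=1$ if $\hat\pi(D)=0$. Finally put
\[
Q_D^-(p)=\sup\{t\le\tau:F_D^+(t)<p\},\qquad Q_D^+(p)=\inf\{t\le\tau:F_D^-(t)\ge p\},
\]
where $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

\head{Proposition 1} Under Conditions 1 and 2, $\hat c=O_P(1)$ and
\[
P\big\{Q_D^-(p)\le Q_D(p)\le Q_D^+(p)\ \text{for all }p\in(0,1)\text{ and all }D\in\D\text{ with }\pi(D)>0\big\}\to1-\alpha .
\]
The event in braces is the event that $F_D^-\le F_D\le F_D^+$ on $[0,\tau]$ for all such $D$.

\head{Proposition 2} Assume Conditions 1 and 2. Write $p=F_D(t)$, $\bar s=s\vee r_n$ and $\bar q=C(t)^{1/2}\vee\rho_n$. Uniformly over $t\le\tau$ and $D\in\D$ with $\pi\ge r_n^2$ and $p\ge\rho_n^2$,
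\begin{equation}\label{width}
\sqrt n\,\Delta=\frac{\Gamma_0\bar s}{\pi}\Big[\omega(\bar s)+O_P\big(e_n(L(\bar s))\big)\Big]
+\psi_1\bar q\Big[\sqrt{2\ell(p\pi)}+O_P\big(e_n(\ell(p\pi))\big)\Big].
\end{equation}
In particular, on the same set,
\begin{equation}\label{rate}
\Delta/p=O_P(\eta_n),\qquad \eta_n=\sqrt{L(\pi)/(n\pi)}+\sqrt{\ell(p)/(np)} .
\end{equation}

When the band covers, $F_D-2\Delta\le F_D^-\le F_D^+\le F_D+2\Delta$. Hence $Q_D^\pm(p)$ then lie between the true quantiles of levels $p(1\pm O_P(\eta_n))$, provided $\pi\ge r_n^2$ and $2\rho_n^2\le p\le F_D(\tau)-\eps$ for a fixed $\eps>0$. For fixed groups and levels the order is $n^{-1/2}$, as in Dabrowska (2005). Since $A_n$ may grow arbitrarily slowly, any given sequences with $n\pi/\log n\to\infty$ and $np/\log\log n\to\infty$ can be included.

To state the lower bounds, let $\HH$ consist of all sums of two functions of the form
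\[
1_D\,[a_1+a_2h(x,\theta|\cdot)+a_3F'(x,\theta|\cdot)],\qquad D\in\D,\quad |a_j|\le K_0,
\]
with $(x,\theta)$ as in Condition 1. Define shrinking neighbourhoods of $\mu$ and $\Gamma_0$ by
\[
\mathcal M_n=\Big\{\nu:\sup_{g\in\HH}\big|\|g\|_{L_2(\nu)}-\|g\|\big|\le r_n\Big\},\qquad
\mathcal N_n=\big\{\Gamma:|d\Gamma/d\Gamma_0-1|\le1/A_n\big\}.
\]
An index $\nu$ or $\Gamma$ indicates that this component of the model is changed, while the others, including the law of $\tilde T$ given $Z$, are kept. Below, $\tilde F$ is an arbitrary sequence of estimators, which may use the unchanged components.

\head{Proposition 3} Assume Conditions 1 and 2, and let $0<\gamma<1$.
\begin{itemize}
\item[(i)] Suppose that $\sigma(t,D)\ge c_0F_D(t)$ for some $c_0>0$ and all $t\le\tau$ and $D\in\D$ with $\pi(D)>0$. Let $u_n\to0$, $u_n/r_n\to\infty$, and
\[
w_n=\frac{\Gamma_0\,(s\vee u_n)}{\pi\sqrt n},\qquad \mathcal I_n=\{(t,D):\Gamma_0(t)\ge\kappa,\ s\ge\kappa u_n\}.
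\]
If $\kappa>0$ is small enough, then $\sup_{\mathcal I_n}\Delta/w_n\le\omega(u_n)+\gamma\sqrt{L(u_n)}$ with probability tending to one, while
\[
\inf_{\nu\in\mathcal M_n}P_\nu\Big\{\sup_{\mathcal I_n}|\tilde F_D-F_D^\nu|/w_n\le\omega(u_n)-\gamma\sqrt{L(u_n)}\Big\}\to0 .
\]
\item[(ii)] Fix $D\in\D$ with $\pi(D)>0$. Let $x_n\to0$, $x_n/\rho_n^2\to\infty$, and
\[
w_n=\psi_1\sqrt{2C(t)\ell(x_n)/n},\qquad \mathcal J_n=\{t:x_n\le\Gamma_0(t)\le\sqrt{x_n}\}.
\]
Then $\sup_{\mathcal J_n}|\Delta/w_n-1|\to_P0$, while
\[
\inf_{\Gamma\in\mathcal N_n}P_\Gamma\Big\{\sup_{\mathcal J_n}|\tilde F_D-F_D^\Gamma|/w_n\le1-\gamma\Big\}\to0 .
\]
\end{itemize}

In (i), $w_n$ is the standard error $\sigma/\sqrt{n\pi}$ whenever $s\ge u_n$. Part (i) determines the leading constant as soon as $\omega(u_n)$ has order $\sqrt{L(u_n)}$. This holds, for example, if $\D$ contains a positive power of $1/u_n$ disjoint sets with $s\ge u_n$. Taking $\tilde F$ to be the midpoint of a competing band, we see that a uniformly smaller constant forces the minimal coverage over the neighbourhood to zero.

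Proposition 1 is not claimed uniformly over these neighbourhoods, since Condition 2 concerns one distribution. Its proof does show that the band continues to cover small groups and low levels along sequences for which $(\hat\theta,\hat\Gamma)$ remains $\sqrt n$-consistent; see the remark following that proof.

\section{Examples}

\textit{Boxes.} Let $\D$ consist of all axis-parallel boxes in $k$ coordinates $Z^{(1)}$ of $Z$. It contains the cells of every tree built by splitting on these coordinates, whatever its depth and however it uses the responses. Propositions 1 and 2 hold for any $\mu$.

Suppose further that $Z^{(1)}$ has a density on $[0,1]^k$ bounded above and away from zero, and that $\var(h_t(Z)|Z^{(1)})$ is bounded away from zero. Then $s\asymp\sqrt\pi$ and $\omega(u)\sim\sqrt{2\log u^{-2}}$ as $u\to0$. For the lower bound, use of order $u^{-2}$ disjoint boxes with $s\ge u$. For the upper bound, fix $\eta>0$ and consider boxes with $s\ge\eta u$. Group them by the dyadic orders of their sides, round their endpoints to a fraction $\eta^2$ of these orders, and round $\Gamma_0(t)$ to a multiple of $\eta$. Together with zero this gives an $O(\eta)$-net of the normalized functions in \eqref{omega}, of size $O(u^{-2}L(u)^k)$. By \eqref{max} below, the remainder contributes $O(\eta\sqrt{L(\eta u)})$. Let $u\to0$ and then $\eta\to0$. The leading group term of $\Delta$ is therefore
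\[
\sigma(t,D)\sqrt{\frac{2\log(1/\pi(D))}{n\pi(D)}} .
\]

\textit{Unions of intervals.} Let $Z^{(1)}$ be uniform on $[0,1]$, independent of the other covariates and without effect on $T$, and keep the variance assumption. For unions of $m$ intervals the same rounding gives a net of size $O(u^{-2m})$. Choosing one interval from each of $m$ disjoint families gives the matching lower bound, so $\omega(u)\sim\sqrt{2m\log u^{-2}}$. The constant 2 becomes $2m$, and the band finds it without any change in its definition.

\medskip
\textit{Risk groups.} Suppose that $Z$ is bounded and that $F$ depends on $(x,\theta,z)$ through $xe^{\theta^Tz}$, as in the Cox and proportional odds models. The slabs $\{a<\vartheta^Tz\le b\}$ form a VC class, so Proposition 1 covers all groups $\hat D=\{z:a<\hat\theta^Tz\le b\}$, with arbitrary data-dependent cutpoints. Within $\hat D$ the true score varies by at most $b-a+O_P(n^{-1/2})$. If $b-a=O(\pi)$ and $n\pi\ge A_n\sqrt n\log n$, then $s=O_P(\pi^{3/2})$, and \eqref{width} gives $\Delta=O_P(\sqrt{\ell(\pi)/n})$ at fixed levels. Thus groups of little more than $\sqrt n\log n$ subjects have bands of parametric width, up to an iterated logarithm.

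\section{Proofs}

We write $K$ for constants that may change between occurrences. In Lemmas 2 and 3 they depend only on the bounds in Condition 1 and on the dimensions of $\theta$ and $\D$. Inequalities between random quantities hold with probability tending to one unless another probability is stated, and $O_P(1)$ terms do not depend on $t$, $D$ or $u$. Put $\GG=\sqrt n(\mu_n-\mu)$ and $b_n=\sqrt{(\log n)/n}$.

Call a class $\G$ Euclidean with bound $B$ if $|g|\le B$ on $\G$ and its $L_2(Q)$ covering numbers at radius $\eta B$ are at most $(K/\eta)^K$, for all probability measures $Q$ and $0<\eta\le1$. If also $\|g\|\le v\le B$ on $\G$, and $H=1+\log(B/v)$, then
\begin{equation}\label{max}
E\sup_\G|\BB g|\le Kv\sqrt H,\qquad E\sup_\G|\GG g|\le K\big(v\sqrt H+BH/\sqrt n\big).
\end{equation}
The first inequality is Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8), and applies also to $\BB^\#$ with the norm $\|\cdot\|_n$. The second is from Gin\'e and Guillou (2001, Proposition 2.1). By Bousquet (2002), for $0<\eta\le1$ and with probability at least $1-e^{-y}$,
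\begin{equation}\label{bous}
\sup_\G|\GG g|\le(1+\eta)E\sup_\G|\GG g|+Kv\sqrt y+KBy/(\eta\sqrt n).
\end{equation}

The class $\HH$ and the class of its squares are Euclidean with a constant bound, being formed from VC indicators and Lipschitz parametric families. Apply \eqref{max} and \eqref{bous}, with $y=2\log n$, to their subsets of norm at most $2^jb_n$, $j\ge0$. For all $g\in\HH$ we obtain
\begin{equation}\label{unif}
|(\mu_n-\mu)g|\le Kb_n(\|g\|+b_n),\qquad \big|\|g\|_n-\|g\|\big|\le Kb_n .
\end{equation}
The second bound follows from the first bound for $g^2$. Neither the constants nor the exceptional probability depend on $\mu$.

The first lemma adapts the interpolation argument of Chernozhukov, Chetverikov and Kato (2013) to expected maxima. Comparing expectations, rather than distribution functions, is what permits groups of nearly logarithmic size.

\head{Lemma 1} Let $H\ge\log2k$ and $0<\eps\le1/200$. Let the scalars $\xi_i$ and vectors $a_i\in\mathbb R^k$ be mutually independent, with
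\[
E\xi_ia_i=0,\qquad Ee^{|\xi_i|/2}\le K,\qquad \textstyle\sum_iEa_{ij}^2\le K,\qquad |a_i|_\infty\le\eps H^{-1/2}.
\]
Let $\zeta=\sum\xi_ia_i$, and let $\zeta'$ be a centred normal vector whose covariances differ from those of $\zeta$ by at most $\eps$. Then, for every $c\in\mathbb R^k$,
\[
\big|E|\zeta-c|_\infty-E|\zeta'-c|_\infty\big|\le K\eps^{1/3}\sqrt H .
\]
The same holds if $\zeta$ is any centred normal vector satisfying the covariance condition.

\pf{Proof.} Adjoin the negatives of all coordinates, so that the norm becomes a maximum. Put $\beta=\eps^{-1/3}\sqrt H$ and $\Phi(y)=\beta^{-1}\log\sum_je^{\beta(y_j-c_j)}$, which is within $H/\beta$ of that maximum. Differentiation gives $\sum|\Phi_{jl}|\le2\beta$ and $|\Phi_{jlm}|\le\Psi_{jlm}$, for functions satisfying
\[
\textstyle\sum\Psi_{jlm}=6\beta^2,\qquad \Psi_{jlm}(y+y')\le e^{6\beta|y'|_\infty}\Psi_{jlm}(y).
\]
Take $\zeta'$ independent of $\zeta$ and set $\zeta_v=\sqrt v\,\zeta+\sqrt{1-v}\,\zeta'$. Gaussian integration by parts yields
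\[
2\frac d{dv}E\Phi(\zeta_v)=v^{-1/2}\sum_iE\big[\xi_ia_i^T\nabla\Phi(\zeta_v)\big]-E\,\mathrm{tr}\big[\nabla^2\Phi(\zeta_v)\,\mathrm{cov}\,\zeta'\big].
\]
Replacing $\mathrm{cov}\,\zeta'$ by $\mathrm{cov}\,\zeta$ costs at most $2\beta\eps$. If $\zeta$ is normal, the two terms then cancel.

Otherwise expand the $i$-th summands of both terms about $\zeta_v^i=\zeta_v-\sqrt v\xi_ia_i$, which is independent of $\xi_ia_i$. The first derivative term has mean zero and the second derivative terms cancel. Since $6\beta|a_i|_\infty\le1/4$, the moment condition controls the exponential factors and also gives $E\Psi_{jlm}(\zeta_v^i)\le KE\Psi_{jlm}(\zeta_v)$. The remainder is therefore at most
\[
K\eps H^{-1/2}\sum_{j,l,m}E\Psi_{jlm}(\zeta_v)\sum_iE|a_{ij}a_{il}|\le K\beta^2\eps H^{-1/2}.
\]
Each of $H/\beta$, $\beta\eps$ and $\beta^2\eps H^{-1/2}$ is at most $\eps^{1/3}\sqrt H$. \done

\head{Lemma 2} We have $\omega(u)\le K\sqrt{L(u)}$ for $u>0$. For all $(t,D)$ and $u\ge r_n$,
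\begin{gather}
\big|\|\hat g_{t,D}\|_n-s(t,D)\big|\le Kb_n,\qquad |\hat\omega(u)-\omega(u)|\le KA_n^{-1/4}\sqrt{L(u)},\label{om}\\
|\GG g_{t,D}|\vee|\BB^\#\hat g_{t,D}|\le\hat s\Big[\hat\omega(\hat s)+KA_n^{-1/4}\sqrt{L(\hat s)}+O_P(1)\sqrt{\ell(\hat s)}\Big].\label{group}
\end{gather}

\pf{Proof.} Write $g=g_{t,D}$, so that $\mu g=0$ and $\|g\|\le K\sqrt\pi$. We have $|\mu_ng|\le K\hat\pi$, while \eqref{unif}, applied to $g$ and $1_D$, gives $|\mu_ng|\le Kb_n(\sqrt{\hat\pi}+b_n)$. Together these imply $|\mu_ng|\le Kb_n\sqrt{\hat\pi}$. Hence
\begin{equation}\label{plug}
\|\hat g-g\|_n\le\|\hat h_t-h_t\|_\infty+|\mu_ng|/\sqrt{\hat\pi}\le Kb_n ,
\end{equation}
the left side being zero if $\hat\pi=0$. With \eqref{unif}, this proves the first part of \eqref{om}.

Let $\G_u=\{\pm g_{t,D}/(s\vee u)\}$, and let $\hat\G_u$ be its sample version. Since $u\G_u\subset\HH$, the class $\G_u$ is Euclidean with bound $B=K(1+1/u)$, and so is $\hat\G_u$. The bound on $\omega$ follows from \eqref{max}.

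Put $\eps=1/A_n$, and take an $\eps$-net of $\G_u$ in $L_2(\mu)$. The logarithm of twice its size is at most $H=K(L(u)+\log A_n)$. For $u\ge r_n$ we have $H\le K\log n$, and therefore $B\sqrt{H/n}\le K\eps$. By \eqref{max}, restriction to the net changes the expected suprema of $\GG$ and $\BB$ by at most $K\eps\sqrt H$. Lemma 1, with $\xi_i=1$, now gives
\begin{equation}\label{mean}
\Big|E\sup_{\G_u}|\GG g|-\omega(u)\Big|\le K\eps^{1/3}\sqrt H\le K\eps^{1/4}\sqrt{L(u)} .
\end{equation}

By \eqref{plug}, corresponding members of $\G_u$ and $\hat\G_u$ are within $Kb_n/u\le K\eps$ in $\|\cdot\|_n$. By \eqref{unif}, norms and distances in $\G_u$ change by at most $K\eps$ when $\mu_n$ replaces $\mu$. Thus the net corresponds to a $K\eps$-net of $\hat\G_u$, and the two Gram matrices differ entrywise by at most $K\eps$. This holds for all $u\ge r_n$ on a single event. The normal case of Lemma 1 and \eqref{max} prove the second part of \eqref{om}.

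Define $u_j\le1$ by $L(u_j)=\sqrt j$, $j\ge1$. For $u_j\ge r_n$, apply \eqref{bous} to $\G_{u_j}$ with $\eta=\sqrt\eps$ and $y=y_0\ell(u_j)$, where $y_0$ is fixed. For large $n$ its last term is at most $K\sqrt y$. By \eqref{mean},
\[
\sup_{\G_{u_j}}|\GG g|\le\omega(u_j)+K\eps^{1/4}\sqrt{L(u_j)}+K\sqrt{y_0\ell(u_j)}
\]
for all these $j$, except with probability at most $\sum_j(e\sqrt j)^{-y_0}$. This sum tends to zero as $y_0\to\infty$.

For $u_{j+1}\le u\le u_j$, the supremum over $\G_u$ is at most $u_j/u\le1+K/L(u)$ times that over $\G_{u_j}$, and $\omega(u_j)\le\omega(u)$. For $u\ge1$ the supremum is $O_P(1)$. Hence the bound extends to all $u\ge r_n$, with last term $O_P(1)\sqrt{\ell(u)}$. Take $u=\hat s$, and use \eqref{om} to replace $s\vee\hat s$ by $\hat s(1+K\eps)$ and $\omega$ by $\hat\omega$. This proves \eqref{group} for $\GG$. For $\BB^\#$ use the same grid and Gaussian concentration: the conditional probability that $\sup_{\hat\G_u}|\BB^\#g|>\hat\omega(u)+\sqrt{2y}$ is at most $e^{-y}$. \done

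\head{Lemma 3} For all $t\le\tau$,
\begin{gather}
|\hat\Gamma^{1/2}-\Gamma_0^{1/2}|+|\hat C^{1/2}-C^{1/2}|\le K\rho_n/A_n,\label{root}\\
|\hat G|\vee|G^\#|\le\hat q\Big[(1+K/A_n)\sqrt{2\ell(\hat q)}+O_P(1)\Big].\label{lil}
\end{gather}

\pf{Proof.} The function $\bar S$ lies between positive constants on $[0,\tau]$. Both $S_0-\bar S$ and $\hat S-S_0$ are uniformly $O_P(n^{-1/2})$, by \eqref{max} and Condition 2 respectively. The martingales
\[
M_j(t)=\sqrt n\int_0^t\bar S^{-j}(dN_.-S_0\,d\Gamma_0),\qquad j=1,2,
\]
have jumps at most $K/\sqrt n$ and satisfy $\langle M_j\rangle\le K\Gamma_0$ and $\langle M_1\rangle=(1+O_P(n^{-1/2}))C$. Moreover,
\begin{equation}\label{lin}
|\hat G-M_1|+|\sqrt n(\hat C-C)-M_2|\le O_P(1)(\hat\Gamma+\Gamma_0).
\end{equation}

For either martingale $M$, Bernstein's inequality (Shorack and Wellner, 1986, Appendix B) states that
\[
P\big\{|M(t)|>u\sqrt{2y}+Ky/\sqrt n\ \text{ and }\ \langle M\rangle(t)\le u^2\ \text{ for some }t\big\}\le2e^{-y}.
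\]
Use a grid of values $u\le1$ with $\lceil1+\log m\rceil$ points, equally spaced in $L(u)$, in each range $m\le L(u)<m+1$. Take $y=\ell(u)+y_0\sqrt{\ell(u)}$. The probabilities sum to at most $K\sum_mm^{-1}(1+\log m)e^{-y_0\sqrt{1+\log m}}$, which tends to zero as $y_0\to\infty$. Adjacent grid points have ratio $1+O(1/\ell(u))$, and $\sup|M|=O_P(1)$. Consequently, for all $u\ge\rho_n/A_n$,
\[
\sup_{\langle M\rangle(t)\le u^2}|M(t)|\le u\big[\sqrt{2\ell(u)}+O_P(1)\big]+K\ell(u)/\sqrt n .
\]

Here $\ell(u)\le K\log\log n$. Taking $u=\langle M\rangle^{1/2}\vee(\rho_n/A_n)$ and using \eqref{lin}, we get
\[
|\hat\Gamma-\Gamma_0|+|\hat C-C|\le K(\rho_n/A_n)(\Gamma_0^{1/2}+\rho_n/A_n).
\]
Since $C\asymp\Gamma_0$, this gives \eqref{root}. Next take $u=\langle M_1\rangle^{1/2}\vee\rho_n=\hat q(1+O(1/A_n))$. Then $\ell(u)/\sqrt n\le Ku\sqrt{\ell(u)}/A_n$ and $\hat\Gamma+\Gamma_0\le K\hat q$, which gives \eqref{lil} for $\hat G$. Given the data, $M^\#$ is distributed as a Brownian motion at time $\hat C$. It obeys the same exponential inequality without the jump term, and Condition 2(iii) completes the proof. \done

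\pf{Proof of Proposition 1.} If $F_D^-\le F_D\le F_D^+$ on $[0,\tau]$, the quantile inequalities follow from the definitions. If $F_D^+(t)<F_D(t)$, choose $p$ strictly between these values. Continuity of $F_D$ gives $Q_D(p)<t\le Q_D^-(p)$. Likewise, if $F_D^-(t)>F_D(t)$, an intermediate $p$ gives $Q_D^+(p)\le t<Q_D(p)$. So the two events coincide. They equal $\{U[\hat W]\le\hat c\}$, where $\hat W=\sqrt n(\hat F_D-F_D)$ and sets with $\pi(D)=0$ are omitted from $U[\hat W]$.

Taylor's formula gives, uniformly over $\pi,\hat\pi>0$,
\begin{equation}\label{taylor}
\hat W=\Gamma_0\,\GG g_{t,D}/\hat\pi+\hat\psi_1\hat G+\hat\psi_2^T\hat R+O_P(n^{-1/2}).
\end{equation}
We first show that small groups and low levels rarely determine $U$. Note that $|\hat\psi_2|\le K\hat\Gamma\le K\hat q\le K\hat d_2$ and $n^{-1/2}\le\hat q$. By \eqref{root},
\[
\Gamma_0\le(1+A_n^{-1/2})\hat\Gamma+KA_n^{-3/2}\rho_n^2 .
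\]
Since $|\GG g|/\hat\pi\le K\sqrt n$, the last term contributes to \eqref{taylor} at most
\[
KA_n^{-1/2}\rho_n\sqrt{\log\log n}\le KA_n^{-1/2}\hat q\sqrt{\ell(\hat q)},
\]
where we used that $u\sqrt{\ell(u)}$ increases. Insert \eqref{group} and \eqref{lil}, and use $\ell(\hat q)\le\hat\ell$. All errors carrying a negative power of $A_n$ are absorbed by the second term of $e_n$, because $KA_n^{-1/4}\le A_n^{-1/5}$ eventually. For both $w=\hat W$ and $w=W^\#$ we obtain
\begin{equation}\label{tail}
|w|-\hat k_1\hat d_1-\hat k_2\hat d_2\le\hat d_1\big[\Xi_n-\tfrac12L(\hat s)^{1/4}\big]+\hat d_2\big[\Xi_n-\hat\ell^{1/4}\big],\qquad\Xi_n=O_P(1).
\end{equation}

Fix $y>0$ and suppose $\Xi_n\le y$. The quantity $\hat d_1[2y-\frac12L(\hat s)^{1/4}]$ can be positive only if $\hat s$ exceeds a positive constant depending on $y$. For large $n$ this bounds $\hat\pi$ from below, since $\|\hat g\|_n\le K\sqrt{\hat\pi}$. The quantity is therefore always at most $K_y\hat d_2$. It follows that the ratio in \eqref{U} is at most $-y$ wherever $\hat\ell^{1/4}\ge2y+K_y$.

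Let $\T_\kappa=\{(t,D):\Gamma_0(t)\ge\kappa,\ \pi(D)\ge\kappa\}$. Let $U_\kappa[w]$ and $U_\kappa^c[w]$ be the suprema in \eqref{U} over $\T_\kappa$ and over its complement. On the complement $\hat q\hat\pi\le K\sqrt\kappa$. As $y$ can be taken arbitrarily large, we have shown that
\begin{equation}\label{negl}
\lim_{\kappa\downarrow0}\limsup_nP\{U_\kappa^c[w]>-y\}=0\qquad\text{for every }y.
\end{equation}

Now fix a small $\kappa$. The class $\HH$ is Donsker, and by Condition 2(i) the influence functions of $(\hat R,\hat G)$ are uncorrelated with functions of $Z$. By \eqref{taylor}, $\hat W$ converges weakly in $\ell^\infty(\T_\kappa)$ to
\[
W=\Gamma_0\,\BB g_{t,D}/\pi+\psi_1G+\psi_2^TR,
\]
with $\BB$ independent of $(R,G)$. By \eqref{plug} and \eqref{max}, $E^\#\sup|\BB^\#(\hat g-g)|\to_P0$. The conditional multiplier theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6) and Condition 2(ii) then give the same limit for $W^\#$, conditionally in probability.

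The function $u\omega(u)$ is continuous, by the monotonicity properties noted after \eqref{omega}, and tends to zero with $u$. Lemmas 2 and 3 thus show that $\hat d_j$ and $\hat k_j\hat d_j$ converge uniformly on $\T_\kappa$ to bounded nonrandom functions, even where $s=0$. The limit of $\hat d_2$ is bounded away from zero. Hence $U_\kappa[\hat W]$ and, conditionally, $U_\kappa[W^\#]$ have a common limit law, with distribution function $H_\kappa$.

This function is continuous. Indeed, $\var\,W$ is bounded away from zero on $\T_\kappa$ by Condition 2(i). Since $W$ is tight, $\T_\kappa$ splits into finitely many parts, on each of which $W=a\xi+W'$. Here $\xi$ is standard normal, $W'$ is independent of $\xi$, and the function $a$ has a positive infimum. On each part, and for each choice of sign in $|W|$, the supremum is strictly monotone in $\xi$ and so has no atoms. The same is true of the maximum of these finitely many suprema.

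The sequence $U_\kappa[w]$ is tight and increases as $\kappa$ decreases. By \eqref{negl}, for small $\gamma>0$ we can choose $\kappa$ so that $\limsup_nP\{U[w]\ne U_\kappa[w]\}<\gamma^2$ for both choices of $w$. By Markov's inequality, with probability at least $1-\gamma-o(1)$, the conditional distribution function of $U[W^\#]$ is uniformly within $2\gamma$ of $H_\kappa$. On that event $\hat c$ lies between the quantiles of $H_\kappa$ of orders $1-\alpha\pm3\gamma$. Therefore $\hat c=O_P(1)$, and $P\{U[\hat W]\le\hat c\}$ is within $5\gamma+o(1)$ of $1-\alpha$. \done

\noindent\textit{Remark.} For $w=\hat W$, the proof of \eqref{tail} uses Condition 2 only through $|\hat R|+\sup|\hat G|=O_P(1)$, and $\hat c\ge U[0]\ge-K$ holds regardless of the simulated model error. Consider any sequence in $\mathcal M_n$ or $\mathcal N_n$ along which the estimates remain $\sqrt n$-consistent and $P(X\ge\tau)$ stays bounded away from zero. Along it, the band covers with probability tending to one on every region where $\Gamma(t)\pi(D)\to0$ uniformly.

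\pf{Proof of Proposition 2.} We have $p\asymp\Gamma_0\asymp C$. On the stated set, \eqref{unif}, \eqref{om} and \eqref{root} show that each of
\[
\hat\pi/\pi,\qquad\hat\Gamma/\Gamma_0,\qquad\hat s/\bar s,\qquad\hat q/\bar q,\qquad\hat\psi_1/\psi_1
\]
is $1+O(1/A_n)$. By the monotonicity of $\omega(u)$ and $u\omega(u)$, also $\omega(\hat s)=(1+O(1/A_n))\omega(\bar s)$. Further, $\hat\ell=\ell(p\pi)+O(1)$. Substituting in \eqref{Delta}, and using \eqref{om} and $\hat c=O_P(1)$, gives \eqref{width}.

For \eqref{rate}, note that $u\sqrt{L(u)}$ increases, $\bar s\le K\sqrt\pi$ and $\bar q\le K\sqrt p$. Finally, $\ell(p\pi)\le K\ell(p)$ if $\pi\ge p$, and $\ell(p\pi)/p\le KL(\pi)/\pi$ otherwise. \done

\pf{Proof of Proposition 3(i).} Write $u=u_n$ and $L=L(u_n)$. By monotonicity, $s\omega(s)\le(s\vee u)\omega(u)$. On $\mathcal I_n$ the first term of \eqref{width} therefore contributes at most $\omega(u)+o_P(\sqrt L)$ to $\Delta/w_n$. The second contributes $O_P(\sqrt{\pi\ell(\pi)})=O_P(1)$, since $s\asymp\sqrt\pi$. This proves the upper bound.

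For the lower bound we use a prior whose posterior is the Bayesian bootstrap of Rubin (1981). Draw $m=\lceil n/A_n\rceil$ points independently from $\mu$, and let $\nu$ give them weights proportional to independent standard exponential variables. Then draw the sample under $\nu$. Put $b=A_n^{1/2}b_n=o(r_n)$.

The bounds \eqref{unif}, with $b$ in place of $b_n$, hold for each of three steps: from $\mu$ to the empirical law of the $m$ points, from that law to $\nu$, and from $\nu$ to the empirical law of the sample. The first and third are instances of \eqref{unif}. For the second, apply Bernstein's inequality for weighted sums of exponential variables to $m^{-2}$-nets of $\HH$ and of its squares. These nets, taken in the $L_2$ norm of the $m$ points, have polynomial size and approximate within $m^{-3/2}$ at every point. Composing the steps, each of the three measures satisfies \eqref{unif} relative to $\mu$, with $b$ in place of $b_n$. In particular, the prior probability of $\mathcal M_n$ tends to one.

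Let $z_1,\dots,z_{m+n}$ be the $m$ points together with the sampled covariates. The law of $(X,\delta)$ given $Z$ does not involve $\nu$. By Dirichlet conjugacy, given the $m$ points and the sample, $\nu$ puts weights proportional to $E_i$ on the $z_i$, where the $E_i$ are independent standard exponential variables. With $\tilde g=g_{t,D}/(s\vee u)$,
\[
\frac{F_D^\nu-F_D}{w_n}=\frac{\pi(D)}{\nu(D)}\sqrt n\,\nu\tilde g .
\]
On $\mathcal I_n$ we have $\pi(D)/\nu(D)=1+O(b/u)$ and $|\sqrt n\,\nu\tilde g|\le K\sqrt n\,b$. Also $\sqrt n\,b^2/u=\sqrt{\log n}\,r_n/u=o(\sqrt L)$, as is seen by treating $u\le n^{-1/4}$ and $u>n^{-1/4}$ separately. The average of the $E_i$ is $1+O_P(n^{-1/2})$. Hence, uniformly on $\mathcal I_n$,
\[
\frac{F_D^\nu-\tilde F_D}{w_n}=\zeta-c+o_P(\sqrt L),\qquad
\zeta=\frac{\sqrt n}{m+n}\sum_i(E_i-1)\tilde g(z_i),
\]
where $c=c(t,D)$ is determined by the $m$ points and the sample.

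Restrict $\zeta$ and $c$ to a $\kappa$-net of $\{\tilde g:(t,D)\in\mathcal I_n\}$ in $L_2(\mu)$, and let $\zeta'$ be the restriction of $\BB$ to this net. The logarithm of its size is $O(L)$. The coefficients of the $E_i$ are $O(1/(u\sqrt n))=o(L^{-1/2})$, and the conditional covariances of $\zeta$ differ from those of $\zeta'$ by $o(1)$. By Lemma 1, followed by convexity and the symmetry of $\zeta'$, the posterior mean of $|\zeta-c|_\infty$ is at least
\[
E|\zeta'-c|_\infty-o(\sqrt L)\ge E|\zeta'|_\infty-o(\sqrt L).
\]

Up to sign, every member of $\G_u$ is within $K\kappa$ of the net or of zero, with $K$ independent of $\kappa$. Indeed, raising $\Gamma_0(t)$ to $\kappa$ changes $g_{t,D}$ by at most $K\kappa\sqrt\pi\le K\kappa s$ in norm, and $\|\tilde g\|<\kappa$ if $s<\kappa u$. Thus \eqref{max} gives
\[
E|\zeta'|_\infty\ge\omega(u)-K\kappa\sqrt{L(\kappa u)}\ge\omega(u)-\tfrac12\gamma\sqrt L
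\]
for small $\kappa$ and large $n$.

Independent standard exponential variables satisfy $\var\,\Phi\le4E|\nabla\Phi|^2$ (Bobkov and Ledoux, 1997), so the posterior variance of $|\zeta-c|_\infty$ is bounded. Since $L\to\infty$, Chebyshev's inequality shows that the event in the proposition has prior average probability tending to zero. As $\mathcal M_n$ has prior probability tending to one, the infimum over $\mathcal M_n$ tends to zero. \done

\pf{Proof of Proposition 3(ii).} Write $\ell=\ell(x_n)$. On $\mathcal J_n$ we have $\ell(p\pi)=\ell+O(1)$ and eventually $\bar q=C^{1/2}$. The first term of \eqref{width} is $O_P(\Gamma_0)=o_P(C^{1/2})$. This proves the assertion about $\Delta$.

For the lower bound we use independent random signs, as in Korostelev (1993). As $\Gamma_0(t)\downarrow0$ through positive values, $\bar S(t)$ tends to some $S_*>0$, so that $C\sim\Gamma_0/S_*$. Let $y_j=x_n\ell^{2j}$, $0\le j<J$, be the points of this form in $[x_n,\sqrt{x_n}]$. Then $\log J\sim\ell$. Let $\varphi_j$ be the tent function with support $[y_j/\ell,\ell y_j]$ and peak
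\[
\varphi_j(y_j)=a_j=(1-\gamma/2)\sqrt{2y_j\ell/(nS_*)} .
\]
For independent fair signs $\eps_j$ put $\Gamma=\Gamma_0+\sum\eps_j\varphi_j(\Gamma_0)$. The slopes of the tents are $o(1/A_n)$, so $\Gamma\in\mathcal N_n$. Where $\Gamma_0(t)=y_j$, we have $F_D^\Gamma-F_D=\eps_j(1-\gamma/2+o(1))w_n$. An estimator with accuracy $(1-\gamma)w_n$ therefore recovers all the signs.

Assign an observation to block $j$ if $y_j/\ell<\Gamma_0(X)\le\ell y_j$. Since $\Gamma=\Gamma_0$ at the ends of the blocks, their probabilities $P_j$ do not depend on the signs. The likelihood of an observation in block $j$ depends only on $\eps_j$. Given the block counts $n_j$, we thus have $J$ independent testing problems.

Let $p_\pm$ be the two conditional densities in block $j$. Each is $1+o(1)$ times the conditional density under $\Gamma_0$, and
\[
\Lambda=\tfrac12\log(p_+/p_-)=(1+o(1))\,\delta\varphi_j'(\Gamma_0(X))+O(a_j),
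\]
uniformly in the observation and in $j$. Let $E_*$ refer to the density $p_*=\sqrt{p_+p_-}/\varrho$, where $\varrho$ is the normalizing constant, and let $v=E_*\Lambda^2$. Since $dEN_.=\bar S\,d\Gamma_0$,
\[
nP_jv\sim nS_*\int\varphi_j'^2\sim nS_*a_j^2/y_j=2(1-\gamma/2)^2\ell .
\]
From $p_\pm=\varrho e^{\pm\Lambda}p_*$ we obtain $E_*\cosh\Lambda=1/\varrho$ and $E_*\sinh\Lambda=0$. Hence $-\log\varrho\sim v/2$ and $E_*\Lambda=o(v)$. By Jensen's inequality, the Bayes error for $\eps_j$ is
\[
\tfrac12\varrho^{n_j}E_*\exp\Big(-\Big|\sum_{i\le n_j}\Lambda_i\Big|\Big)\ge\tfrac12\exp\big(-(1+o(1))n_jv/2-\sqrt{n_jv}\big).
\]

Because $\min_jnP_j\to\infty$, Chebyshev's and Markov's inequalities show that at least half of the blocks have $n_j\le(1+o(1))nP_j$, with probability tending to one. In each such block the error is at least $J^{-(1-\gamma/2)^2-o(1)}$, which is of larger order than $1/J$. By independence, the probability of recovering all signs tends to zero. \done

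\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bagdonavi\v cius, V. and Nikulin, M. (1999). Generalized proportional hazards model based on modified partial likelihood. \textit{Lifetime Data Anal.} \textbf{5} 329--350.
\item Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. \textit{Ann. Statist.} \textbf{33} 1497--1537.
\item Bobkov, S. and Ledoux, M. (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \textit{Probab. Theory Related Fields} \textbf{107} 383--400.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \textit{C. R. Math. Acad. Sci. Paris} \textbf{334} 495--500.
\item Burr, D. and Doss, H. (1993). Confidence bands for the median survival time as a function of the covariates in the Cox model. \textit{J. Amer. Statist. Assoc.} \textbf{88} 1330--1340.
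\item Cherian, J. J. and Cand\`es, E. J. (2024). Statistical inference for fairness auditing. \textit{J. Mach. Learn. Res.} \textbf{25}.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \textit{Ann. Statist.} \textbf{41} 2786--2819.
\item Chernozhukov, V., Fern\'andez-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. \textit{Econometrica} \textbf{81} 2205--2268.
\item Chernozhukov, V., Fern\'andez-Val, I., Melly, B. and W\"uthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. \textit{J. Amer. Statist. Assoc.} \textbf{115} 123--137.
\item Dabrowska, D. M. (2005). Quantile regression in transformation models. arXiv:math/0511508.
\item Dabrowska, D. M. (2006). Estimation in a class of semiparametric transformation models. \textit{IMS Lecture Notes Monogr. Ser.} \textbf{49} 131--169.
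\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \textit{Ann. Statist.} \textbf{29} 124--152.
\item D\"umbgen, L. and Wellner, J. A. (2023). A new approach to tests and confidence bands for distribution functions. \textit{Ann. Statist.} \textbf{51} 260--289.
\item Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{37} 503--522.
\item Gin\'e, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \textit{Ann. Probab.} \textbf{34} 1143--1216.
\item K\"ohne, J. and Mies, F. (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\item K\"onig, C., Munk, A. and Werner, F. (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. \textit{Ann. Statist.} \textbf{48} 655--678.
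\item Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \textit{Theory Probab. Appl.} \textbf{38} 737--743.
\item Lin, D. Y., Fleming, T. R. and Wei, L. J. (1994). Confidence bands for survival curves under the proportional hazards model. \textit{Biometrika} \textbf{81} 73--81.
\item Rubin, D. B. (1981). The Bayesian bootstrap. \textit{Ann. Statist.} \textbf{9} 130--134.
\item Shorack, G. R. and Wellner, J. A. (1986). \textit{Empirical Processes with Applications to Statistics.} Wiley, New York.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes.} Springer, New York.
\end{list}
\end{document}
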